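\documentclass[12pt]{amsart}
\usepackage[text={6.5in,9in},centering]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Th}{\mathcal{T}_h}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\VDG}{V^{\mathrm{DG}}}
\newcommand{\VCR}{V^{\mathrm{CR}}}
\newcommand{\RM}{\mathrm{RM}}
\newcommand{\eps}{\varepsilon}
\newcommand{\jump}[1]{[\![#1]\!]}
\newcommand{\avg}[1]{\{\!\!\{#1\}\!\!\}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}
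\DeclareMathOperator{\spn}{span}

\title[A uniform preconditioner for elasticity with coefficient jumps]
{A uniform preconditioner of linear cost for discontinuous Galerkin
discretizations of linear elasticity with jumps in both Lam\'e parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We construct a subspace correction preconditioner for the piecewise linear,
weighted symmetric interior penalty discretization of isotropic linear
elasticity in two and three dimensions. The body is a fixed union of Lipschitz
polygons or polyhedra. The shear modulus $\mu$ varies by a bounded factor
inside each of them and may jump arbitrarily between them, while
$\lambda\ge0$ is arbitrary on every element. We treat displacement, mixed and
traction boundary conditions, on every conforming shape-regular simplicial mesh
that resolves the subdomains and the boundary conditions. The condition number
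is bounded independently of the mesh size, of $\lambda$ and of the jumps of
$\mu$. With $N$ unknowns, the preconditioner is formed and applied in $O(N)$
operations of exact arithmetic, after a preprocessing of the mesh that costs
$O(N\log^2(2+1/h_{\min}))$. No mesh hierarchy, elliptic regularity or
monotonicity of the coefficients is assumed.
\end{abstract}

\maketitle

\section{Introduction}

Interior penalty (IP) methods with piecewise linear displacements \cite{HL}
approximate the equations of linear elasticity without volume locking. The
resulting linear systems are hard to solve when the body consists of several
materials. A large Lam\'e parameter $\lambda$ makes changes of volume much
stiffer than shears. Jumps in the shear modulus $\mu$ allow stiff parts to move
almost rigidly, and two stiff parts that touch at a point or along an edge
interact through all length scales down to the mesh size.

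Our starting point is the work of Ayuso de Dios, Georgiev, Kraus and Zikatanov
\cite{AGKZ}. Following \cite{AZ}, they split the discontinuous space into the
Crouzeix--Raviart space and a complement. Their main result
\cite[Theorem~4.3]{AGKZ} says that, for constant coefficients, the block
diagonal part of the IP matrix is a uniform preconditioner. It requires the
solution of the Crouzeix--Raviart block, which contains about half of the
unknowns. For mixed and traction boundary conditions, an optimal and robust
solver for this block is left as an open problem in \cite[\S4]{AGKZ}.

Several methods deal with a part of these difficulties. For constant
coefficients, nested meshes and sufficient elliptic regularity, multigrid
methods that are robust in $\lambda$ are analyzed in \cite{Sch} and, for
$H(\dv)$-conforming IP methods, in \cite{HKXZ}. The preconditioner of
\cite{AHLZ} is uniform in a constant $\lambda$ and uses the solution of a
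discrete Stokes problem. The recent bounds in \cite{FZ,Bh}, the second of which
allows several independent penalty parameters, hold on fixed grids. Domain
decomposition methods tolerate coefficient jumps and nearly incompressible
materials \cite{KW,DW,GKR}, but they solve subdomain problems and their bounds
grow with the logarithm of the size of these problems. Passing to a saddle point
system \cite{MW} gives robustness in $\lambda$, but still requires a
preconditioner for the shear energy. Even for scalar diffusion, the standard
multilevel methods are uniform under a quasi-monotonicity condition on the
coefficient \cite{DSW} and deteriorate in general \cite{Os99}.

In this paper we give a preconditioner that is uniform in all these respects and
has linear cost (Theorem~\ref{thm:main}). We fix a partition of the body into
Lipschitz subdomains, and assume that the mesh is shape-regular and resolves
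it, and that $\mu$ varies by a bounded factor in each subdomain. The jumps of
$\mu$ between subdomains and the values of $\lambda\ge0$ on the elements are
unrestricted, and the mesh may be unstructured and graded. Constant coefficients
are a special case, so the theorem solves the problem left open in \cite{AGKZ}.
We also extend the angle estimate of \cite{AGKZ} to arbitrary elementwise
coefficients, and show that the two subspaces become orthogonal in the
incompressible limit (Lemma~\ref{lem:cbs}).

The construction has three parts, each with antecedents. First, we use a
weighted form of the splitting, as was done for scalar problems in \cite{AHZZ}.
Second, we precondition the shear energy by a weighted BPX operator \cite{BPX}
on an auxiliary tree, together with a coarse space of local rigid motions that
is graded towards the edges and corners of the subdomains. Auxiliary trees for
unstructured meshes appear in \cite{GWX,Mor}. Refining coarse meshes near cross
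points was proposed for scalar diffusion in \cite{SVZ}. Our coarse space can be
large, but its graph has separators of logarithmic size, so that nested
dissection \cite{LRT} solves the coarse problem at linear cost; compare
\cite{KM}. Third, we remove $\lambda$ by a projection, in the spirit of
\cite{AHLZ}. In place of a Stokes solver we use a right inverse of the
divergence in each subdomain and a correction of fixed rank. Prescribing a
divergence by local problems on successive levels goes back to \cite{EW}.

Our constants depend on the subdomain partition, and we have not tried to make
them small. We do not study rounding errors and report no computations.

The paper is organized in the following way. The IP method is defined in
\S\ref{sec:ip}. The space decompositions and the right inverse of the divergence
are constructed in \S\ref{sec:dec}. In \S\ref{sec:prec} we define the
preconditioner and bound its condition number and its cost. Two geometric
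results are proved in the appendix.

\section{Interior penalty methods for elasticity with discontinuous
coefficients}\label{sec:ip}

\subsection{Problem formulation and notation}
Let $\Omega\subset\R^d$, $d=2,3$, be a bounded connected Lipschitz polygon or
polyhedron, partitioned into finitely many subdomains $\Omega_i$ of the same
kind. Let $\partial\Omega=\Gamma_D\cup\Gamma_N$, where $\Gamma_D$ is closed and
either part may be empty. We consider
\[
-\dv\sigma(u)=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\Gamma_D,\qquad
\sigma(u)n=g\ \text{ on }\Gamma_N,
\]
with $\sigma(u)=2\mu\eps(u)+\lambda(\dv u)I$ and
$\eps(u)=\frac12(\nabla u+\nabla u^T)$. The space of rigid motions is denoted by
$\RM$.

\medskip\noindent{\bf Geometry.}
The set $\Sigma=\bigcup_i\partial\Omega_i$ is divided into finitely many closed
flat polygons (segments if $d=2$), called \emph{facets}. Each facet either
separates two subdomains, or bounds a single subdomain and carries a single type
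of boundary condition. The union $W$ of the relative boundaries of the facets is
the \emph{wirebasket}, and distinct facets meet only in $W$. We put
$\delta(x)=\dist(x,W)$. A simplicial mesh \emph{resolves the geometry} if every
subdomain is a union of its elements and every facet is a union of its faces. We
fix one conforming mesh $\cK_0$ with this property.

\medskip\noindent{\bf Mesh and coefficients.}
Let $\Th$ be a conforming shape-regular simplicial mesh that resolves the
geometry. It need not be related to $\cK_0$. Elements $T$ and faces $E$ are
closed and have diameters $h_T$ and $h_E$. The barycenter of $E$ is $m_E$, the
function $h$ equals $h_T$ on $T$, and $h_{\min}=\min_Th_T$. The coefficients
take values $\lambda_T\ge0$ and $\mu_T>0$ on each element. We assume that there
are $\chi\ge1$ and numbers $\mu_i>0$ such that
\begin{equation}\label{eq:mu}
\mu_i\le\mu_T\le\chi\mu_i\qquad\text{for all }T\subset\overline\Omega_i .
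\end{equation}
Let $\bar\mu=\mu_i$ on $\Omega_i$. We write $\|\cdot\|_U$ for the $L^2(U)$ norm
and $\|f\|_\mu^2=\int_\Omega\bar\mu|f|^2$. Derivatives of discrete functions are
taken elementwise.

The constants hidden in $\lesssim$, $\simeq$ and $O(\cdot)$ may depend on the
geometry (including $\cK_0$), the shape regularity of $\Th$, $\chi$, and the
penalty parameters $\alpha_0,\alpha_1$ below. They do not depend otherwise on
$\Th$, nor on the $\mu_i$ or on $\lambda$. The word ``bounded'' is used in the
same sense.

With $\delta_T=\max_T\delta$, we have for all elements $T,T'$ and every face $E$
of $T$
\begin{equation}\label{eq:mesh}
h_T\lesssim h_{T'}+\dist(T,T'),\qquad h_T\lesssim\delta(m_E)\simeq\delta_T .
\end{equation}
Indeed, a function $f\in W^{1,\infty}(\Omega)$ has Lipschitz constant
$\lesssim\|\nabla f\|_{L^\infty}$ on $\overline\Omega$. For the first estimate,
apply this to the continuous piecewise affine function whose value at a vertex
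is the largest diameter of the elements around it. For the second, apply it to
the product of the hat functions of the vertices of $E$, which equals $d^{-d}$
at $m_E$ and vanishes on $W$.

\subsection{The weighted IP method}
Let $\VDG$ be the space of piecewise affine vector fields on $\Th$, and
$N=\dim\VDG$. The interior, Dirichlet and Neumann faces form the sets $\cE^o$,
$\cE^D$ and $\cE^N$, and $\cE^*=\cE^o\cup\cE^D$. A face $E$ has adjacent
elements $T^\pm$ and a unit normal $n_E$ pointing out of $T^+$. On boundary faces
all terms with the index $-$ are omitted. We set $\jump{v}=v^+-v^-$ and
$\avg{\sigma}=\omega^+\sigma^++\omega^-\sigma^-$.

The largest eigenvalue of the elasticity tensor is $\beta=d\lambda+2\mu$. On
interior faces we use the harmonic weights
\[
\omega^\pm=\frac{\beta^\mp}{\beta^++\beta^-},\qquad
\beta_{0,E}=\frac{2\beta^+\beta^-}{\beta^++\beta^-},\qquad
\beta_{1,E}=\frac{4\mu^+\mu^-}{\mu^++\mu^-},
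\]
and on Dirichlet faces $\omega^+=1$, $\beta_{0,E}=\beta^+$,
$\beta_{1,E}=2\mu^+$. In both cases
\begin{equation}\label{eq:weights}
\sum_\pm(\omega^\pm)^2\beta^\pm\le\beta_{0,E},\qquad
\beta_{1,E}\le\beta_{0,E},\qquad
2\min_\pm\mu^\pm\le\beta_{1,E}\le4\min_\pm\mu^\pm .
\end{equation}
For $\alpha_0,\alpha_1>0$ define
\begin{align*}
s_0(u,v)&=\alpha_0\sum_{E\in\cE^*}\frac{\beta_{0,E}}{h_E}\,|E|\,
 \jump{u}(m_E)\cdot\jump{v}(m_E),\qquad
s_1(u,v)=\alpha_1\sum_{E\in\cE^*}\frac{\beta_{1,E}}{h_E}\int_E
 \jump{u}\cdot\jump{v},\\
\cA_0(u,v)&=\int_\Omega\sigma(u):\eps(v)-\sum_{E\in\cE^*}\int_E
 \bigl(\avg{\sigma(u)}n_E\cdot\jump{v}+\avg{\sigma(v)}n_E\cdot\jump{u}\bigr)
 +s_0(u,v).
\end{align*}
The bilinear form of the method is $\cA=\cA_0+s_1$. For constant coefficients it
is the form studied in \cite{AGKZ}.

\subsection{Stability}
\begin{lemma}\label{lem:stab}
There is $C_*$, depending only on the shape regularity of $\Th$, such that for
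$\alpha_0\ge4C_*$ and $u\in\VDG$
\[
\tfrac12\|u\|_{DG0}^2\le\cA_0(u,u)\le\tfrac32\|u\|_{DG0}^2,\qquad
\|u\|_{DG0}^2:=\int_\Omega\sigma(u):\eps(u)+s_0(u,u).
\]
\end{lemma}
\begin{proof}
The stress is constant on each element and satisfies
$|\sigma|^2\le\beta\,\sigma:\eps$. By \eqref{eq:weights},
$|\avg{\sigma}|^2\le\beta_{0,E}\sum_\pm\sigma^\pm:\eps^\pm$. Therefore
\[
\sum_{E\in\cE^*}h_E\beta_{0,E}^{-1}\|\avg{\sigma}\|_E^2\le C_*X^2,
\qquad X^2:=\int_\Omega\sigma:\eps .
\]
Only the means $\jump{u}(m_E)$ enter the two consistency terms. With
$Y^2=s_0(u,u)$, their sum is at most
$2(C_*/\alpha_0)^{1/2}XY\le\frac12(X^2+Y^2)$ in absolute value.
\end{proof}

From now on $\alpha_0\ge4C_*$. If $\cA(u,u)=0$, then $u$ is rigid on each
element and has no jumps on $\cE^*$. Thus $\cA$ is positive definite if
$\Gamma_D\ne\emptyset$, and has kernel $\RM$ otherwise.

\section{Space decomposition}\label{sec:dec}

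\subsection{The Crouzeix--Raviart space and its complement}
Let $\varphi_E^\pm$ be affine on $T^\pm$, equal to one on $E$, and zero at the
barycenters of the other faces of $T^\pm$ and outside $T^\pm$. Put
$\varphi_E=\varphi_E^++\varphi_E^-$ and
$\psi_E=\omega^+\varphi_E^+-\omega^-\varphi_E^-$. With the coordinate vectors
$e_1,\dots,e_d$, define
\[
\VCR=\spn\{\varphi_Ee_l:E\in\cE^o\cup\cE^N\},\qquad
\cZ=\spn\{\psi_Ee_l:E\in\cE^*\}.
\]
The space $\VCR$ consists of the fields with $\jump{v}(m_E)=0$ on $\cE^*$, and
$\jump{\psi_E}(m_{E'})$ equals one for $E'=E$ and zero otherwise. Hence
$\VDG=\VCR\oplus\cZ$.

In the next lemma, \eqref{eq:mu} is not needed and $C$ depends only on the shape
regularity. By scaling and \eqref{eq:weights}, every $u\in\VDG$ satisfies
\begin{equation}\label{eq:perp}
s^\perp(u):=\alpha_1\sum_{E\in\cE^*}\frac{\beta_{1,E}}{h_E}
\|\jump{u}-\jump{u}(m_E)\|_E^2\le C\alpha_1\int_\Omega\mu|\nabla u|^2 .
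\end{equation}

\begin{lemma}\label{lem:Z}
Let $v\in\VCR$ and $z=\sum_Ez_E\psi_E\in\cZ$. Then $\cA_0(v,z)=0$, and
\begin{equation}\label{eq:Z}
\int_\Omega\beta|\nabla z|^2\le\frac{C}{\alpha_0}s_0(z,z),\qquad
\cA(z,z)\simeq\sum_{E\in\cE^*}\beta_{0,E}h_E^{d-2}|z_E|^2 .
\end{equation}
\end{lemma}
\begin{proof}
Let $\sigma=\sigma(v)$. On an interior face,
\[
\sigma^+n_E\cdot z^+-\sigma^-n_E\cdot z^-=\avg{\sigma}n_E\cdot\jump{z}
+\jump{\sigma}n_E\cdot(\omega^-z^++\omega^+z^-).
\]
The last factor has mean zero on $E$, and $z$ has mean zero on Neumann faces.
Elementwise integration by parts gives
$\int_\Omega\sigma:\eps(z)=\sum_{\cE^*}\int_E\avg{\sigma}n_E\cdot\jump{z}$. The
remaining terms of $\cA_0(v,z)$ vanish because $\jump{v}(m_E)=0$.

We have $\int_\Omega\beta|\nabla\psi_E|^2\le
Ch_E^{d-2}\sum_\pm(\omega^\pm)^2\beta^\pm$, and each element supports at most
$d+1$ of the $\psi_E$. Since $z_E=\jump{z}(m_E)$, the first estimate follows
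from \eqref{eq:weights}. With Lemma~\ref{lem:stab} it gives
$\cA_0(z,z)\simeq s_0(z,z)$. Finally,
$s_1(z,z)\le(\alpha_1/\alpha_0)s_0(z,z)+s^\perp(z)\lesssim s_0(z,z)$ by
\eqref{eq:weights} and \eqref{eq:perp}.
\end{proof}

We define the \emph{shear energy} on $\VDG$ by
$a(u,v)=\int_\Omega2\mu\,\eps(u):\eps(v)+s_1(u,v)$. For $v\in\VCR$ we have
$\cA(v,v)=a(v,v)+\int_\Omega\lambda|\dv v|^2$ and $s_1(v,v)=s^\perp(v)$.
Therefore
\begin{equation}\label{eq:aCR}
\cA(v,v)\simeq a(v,v)+\int_\Omega\beta|\dv v|^2,\qquad
a(v,v)\lesssim\|\nabla v\|_\mu^2\qquad(v\in\VCR).
\end{equation}
Inverse inequalities also give $a(u,u)\lesssim\|h^{-1}u\|_\mu^2$ for
$u\in\VDG$.

If $u\in[H^1(\Omega)]^d$ vanishes on $\Gamma_D$, let $I_hu\in\VCR$ be the field
with the same face means. The standard properties of this interpolant are
\begin{equation}\label{eq:Ih}
\int_T\dv I_hu=\int_T\dv u,\qquad
h_T^{-1}\|u-I_hu\|_T+\|\nabla I_hu\|_T\lesssim\|\nabla u\|_T .
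\end{equation}

\subsection{The wirebasket space}\label{sec:W}
We use a partition of unity of Whitney type. Let $\tau$ be continuous, affine on
$[\frac12,1]$ and on $[1,2]$, and zero outside $(\frac12,2)$, with $\tau(1)=1$.
Let $\Lambda(x)=\prod_{l=1}^d\max(0,1-|x_l|)$. For each pair $p=(\ell_p,x_p)$,
where $\ell_p$ is an integer power of two and $x_p\in\ell_p\Z^d$, put
\[
\eta_p(x)=\tau\bigl(\epsilon_0\delta(x)/\ell_p\bigr)\,
\Lambda\bigl((x-x_p)/\ell_p\bigr).
\]
Here $\epsilon_0>0$ is fixed below. These functions sum to one outside $W$, and
at most $2^{d+1}$ of them are nonzero at any point. The function $\eta_p$ has
Lipschitz constant $\lesssim\ell_p^{-1}$. Where it is nonzero, we have
$|x-x_p|<2\ell_p$ and $\ell_p/(2\epsilon_0)<\delta<2\ell_p/\epsilon_0$.

We write $T\sim p$ if $\eta_p(m_E)\neq0$ for some face $E$ of $T$, and let $\cP$
be the set of those $p$ for which such a $T$ exists. Each $T$ is related to a
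bounded number of indices, and by \eqref{eq:mesh}
\begin{equation}\label{eq:Tp}
h_T\lesssim\delta_T\simeq\ell_p\qquad\text{if }T\sim p .
\end{equation}

Facets are finite unions of simplices and meet only in $W$. So there is $c_0>0$
such that $\dist(x,F')\ge c_0\delta(x)$ whenever $F\neq F'$ are facets and
$x\in F$. On the ball $B(x_p,12\ell_p)$, $p\in\cP$, we have
$\delta\ge(1/(2\epsilon_0)-14)\ell_p$. We can therefore fix $\epsilon_0$,
depending only on the geometry, such that each of these balls meets at most one
facet and $\delta\simeq\ell_p$ on it. In particular, the balls avoid $W$ and
have bounded overlap.

The \emph{wirebasket space} is
\[
V_W=\spn\{\zeta_p(r):p\in\cP,\ r\in\RM\},\qquad
\zeta_p(r)=\sum_{E\in\cE^o\cup\cE^N}\eta_p(m_E)\,r(m_E)\,\varphi_E .
\]
It does not depend on the coefficients, and it contains $\RM$ if
$\Gamma_D=\emptyset$. The next result is a weighted Korn inequality modulo
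$V_W$. It is stated in the norm
\[
\tn{w}^2=\|\nabla w\|_\mu^2+\sum_T\bar\mu|_T\,\delta_T^{-2}\|w\|_T^2 .
\]

\begin{proposition}\label{prop:W}
For every $v\in\VCR$ there is $v_W\in V_W$ with
$\tn{v-v_W}^2\lesssim a(v,v)$.
\end{proposition}
\begin{proof}
\emph{Step 1: continuity inside the subdomains.} On each $\Omega_i$, let
$\tilde v$ be the continuous piecewise affine field whose value at a vertex $y$
is the value of $v$ at $y$ in one chosen element of $\overline\Omega_i$. Since
$\Omega_i$ is Lipschitz, its elements around $y$ are connected through faces
interior to $\Omega_i$. On these faces $\beta_{1,E}\simeq\mu_i$. Summing the
jumps along such chains gives
\begin{equation}\label{eq:vt}
\|h^{-1}(v-\tilde v)\|_\mu^2\lesssim a(v,v),\qquad\text{and hence}\qquad
a(\tilde v,\tilde v)\lesssim a(v,v).
\end{equation}

\emph{Step 2: local rigid motions.} Let
$N_p(f;U)=\|\nabla f\|_U^2+\ell_p^{-2}\|f\|_U^2$. If $U$ is a ball or half-ball
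of radius $\simeq\ell_p$ and $f\in[H^1(U)]^d$, then Korn's second inequality
\cite{Ni} and scaling give $r\in\RM$ with
\begin{equation}\label{eq:korn}
N_p(f-r;U)\lesssim\|\eps(f)\|_U^2 .
\end{equation}
We now choose a ball $U_p$ with
$B(x_p,4\ell_p)\subset U_p\subset B(x_p,12\ell_p)$ and a rigid motion $r_p$.

If $B(x_p,4\ell_p)$ does not meet $\Sigma$, it lies in one subdomain. We call it
$U_p$ and take $r_p$ from \eqref{eq:korn} with $f=\tilde v$. Otherwise it
contains a point of a facet $F$, and $U_p$ is the ball of radius $8\ell_p$ about
that point. The facet cuts $U_p$ into two half-balls $U^\pm$, each of which lies
in one subdomain or outside $\Omega$. For a half-ball inside $\Omega$, let
$r^\pm$ be given by \eqref{eq:korn} with $f=\tilde v$. There are three cases.
\begin{itemize}
\item If $F$ is a Neumann facet, $r_p$ is the rigid motion of the inner half.
\item If $F$ separates two subdomains, we label the halves so that
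$\bar\mu^+\ge\bar\mu^-$, and set $r_p=r^+$.
\item If $F$ is a Dirichlet facet, we let $U^-$ be the inner half, and set
$r_p=r^+=0$ and $\tilde v=0$ on $U^+$.
\end{itemize}
A rigid motion that vanishes on a $(d-1)$-dimensional disc is zero. In the last
two cases, scaling and the trace inequality therefore give
\[
N_p(r^+-r^-;U^-)\lesssim\ell_p^{-1}\|r^+-r^-\|_{U_p\cap F}^2
\lesssim\sum_\pm\|\eps(\tilde v)\|_{U^\pm}^2
+\ell_p^{-1}\|\jump{\tilde v}\|_{U_p\cap F}^2 .
\]
We multiply this by $\bar\mu^-$. The faces $E\subset F$ that meet $U_p$ satisfy
$\beta_{1,E}\simeq\bar\mu^-$, and $h_E\lesssim\ell_p$ by \eqref{eq:mesh} and
\eqref{eq:Tp}. In all cases, $\sum_i\mu_iN_p(\tilde v-r_p;U_p\cap\Omega_i)$ is
thus bounded by a multiple of the part of the integrals in
$a(\tilde v,\tilde v)$ that lies over $U_p$. By bounded overlap,
\begin{equation}\label{eq:locsum}
\sum_{p\in\cP}\sum_i\mu_iN_p(\tilde v-r_p;U_p\cap\Omega_i)\lesssim a(v,v).
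\end{equation}

\emph{Step 3: summation.} Put $v_W=\sum_p\zeta_p(r_p)$ and $w=v-v_W$. For every
face $E$,
\[
w(m_E)=\sum_p\eta_p(m_E)\,(v-r_p)(m_E).
\]
This includes the Dirichlet faces, because for them $\eta_p(m_E)\ne0$ implies
$r_p=0$. Let $\Pi_T$ be affine interpolation at the barycenters of the faces of
$T$, so that $w|_T=\sum_{p:\,T\sim p}\Pi_T(\eta_p(v-r_p))$. If $g$ is affine and
$\bar\eta$ is a value of $\eta_p$ on $T$, then
$\Pi_T(\eta_pg)=\bar\eta g+\Pi_T((\eta_p-\bar\eta)g)$, where
$|\eta_p-\bar\eta|\lesssim h_T/\ell_p$ on $T$. The inverse inequality and
\eqref{eq:Tp} give $N_p(\Pi_T(\eta_pg);T)\lesssim N_p(g;T)$. Consequently
\[
\tn{w}^2\lesssim\sum_p\sum_{T\sim p}\bar\mu|_T
\bigl(N_p(v-\tilde v;T)+N_p(\tilde v-r_p;T)\bigr).
\]
The first terms sum to at most a multiple of $\|h^{-1}(v-\tilde v)\|_\mu^2$. If
$T\sim p$, then $T$ meets $B(x_p,2\ell_p)$ and $h_T\lesssim\ell_p$, so
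$T\cap U_p$ contains a ball of radius $\gtrsim h_T$. As $\tilde v-r_p$ is affine
on $T$, we get $N_p(\tilde v-r_p;T)\lesssim N_p(\tilde v-r_p;T\cap U_p)$. Now
\eqref{eq:vt} and \eqref{eq:locsum} finish the proof.
\end{proof}

\subsection{A multilevel decomposition}\label{sec:ml}
The simplex $\hat K=\{1\ge x_1\ge\dots\ge x_d\ge0\}$ is the union of $2^d$
children $g(\hat K)$. Here $g(x)=(\xi+\pi x)/2$, with $\xi\in\Z^d$ and a
permutation matrix $\pi$. Order the vertices of $\hat K$ by the sum of their
coordinates, and number the vertices of $\cK_0$. For $K\in\cK_0$, let
$\Phi_K:\hat K\to K$ be the affine map that preserves the order of the vertices.
Recursively, the children of $K$ are given by the maps $\Phi_K\circ g$. This is
Freudenthal's refinement. It produces nested, conforming and uniformly
shape-regular meshes $\cK_j$ with diameters $\simeq2^{-j}$ \cite{Bey}.

Let $\phi_{j,x}$ be the hat function of a vertex $x$ of $\cK_j$, and let
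$S_j(\Omega_i)$ be the space of continuous piecewise affine functions on
$\Omega_i$ for this mesh. We use the classical norm equivalence \cite{Os94,BY}
\begin{equation}\label{eq:bpx}
\|u\|_{H^1(\Omega_i)}^2\simeq\inf\Bigl\{\sum_{j\ge0}4^j\|z_j\|_{\Omega_i}^2:\
u=\sum_{j\ge0}z_j,\ z_j\in S_j(\Omega_i)\Bigr\},\qquad u\in H^1(\Omega_i),
\end{equation}
in which the series converge in $H^1(\Omega_i)$.

Only a finite part of the hierarchy is used in the preconditioner. A simplex
$K\in\cK_j$ is \emph{marked} if it meets an element $T\in\Th$ with
$h_T<2^{-j}$. It is \emph{split} if it meets a marked simplex of $\cK_j$. The
parent of a marked or split simplex has the same property. A \emph{leaf} is a
simplex that is not split, and that belongs to $\cK_0$ or has a split parent.
The leaves partition $\Omega$. Together with the split simplices they form the
\emph{tree}.

\begin{lemma}\label{lem:tree}
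If a simplex $K\in\cK_j$ of the tree meets $T\in\Th$, then $h_T\lesssim2^{-j}$.
If $K$ is a leaf, then also $h_T\ge2^{-j}$. Each leaf meets a bounded number of
elements, each element meets a bounded number of leaves, and the tree has $O(N)$
simplices.
\end{lemma}
\begin{proof}
The upper bound is trivial for $j=0$. For $j\ge1$ the parent of $K$ is split, so
an element with $h_{T'}<2^{1-j}$ lies at distance $\lesssim2^{-j}$ from $T$, and
\eqref{eq:mesh} applies. The lower bound holds because a leaf is not marked. The
two counts follow by comparing volumes. Every split simplex has $2^d$ children,
so there are fewer split simplices than leaves.
\end{proof}

Let $\cN$ be the set of pairs $(j,x)$ such that $x\notin\Gamma_D$ is a vertex of
a marked simplex of $\cK_j$. For such a pair, all simplices of $\cK_j$ around
$x$ are split, so $\phi_{j,x}$ is affine on every leaf. We define the weights
\[
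t_{j,x}=2^{j(2-d)}\max_{\{\phi_{j,x}>0\}}\bar\mu,\qquad
t_E=h_E^{d-2}\max_\pm\bar\mu|_{T^\pm}.
\]
By scaling,
\begin{equation}\label{eq:scal}
4^j\Bigl\|\sum_xc_x\phi_{j,x}\Bigr\|_\mu^2\simeq\sum_xt_{j,x}|c_x|^2,\qquad
\Bigl\|h^{-1}\sum_Ec_E\varphi_E\Bigr\|_\mu^2\simeq\sum_Et_E|c_E|^2 .
\end{equation}

\begin{proposition}\label{prop:ml}
For coefficients $c_E,c_{j,x}\in\R^d$ put
\[
w(c)=\sum_{E\in\cE^o\cup\cE^N}c_E\varphi_E
+I_h\sum_{(j,x)\in\cN}c_{j,x}\phi_{j,x},\qquad
|c|_t^2=\sum_Et_E|c_E|^2+\sum_{\cN}t_{j,x}|c_{j,x}|^2 .
\]
Then $\|\nabla w(c)\|_\mu\lesssim|c|_t$. Conversely, every $w\in\VCR$ equals
$w(c)$ for some $c$ with $|c|_t\lesssim\tn{w}$.
\end{proposition}
\begin{proof}
Applying \eqref{eq:bpx} on each subdomain and using \eqref{eq:scal}, we get
\begin{equation}\label{eq:up}
\Bigl\|\nabla\sum_{\cN}c_{j,x}\phi_{j,x}\Bigr\|_\mu^2
\lesssim\sum_{\cN}t_{j,x}|c_{j,x}|^2 .
\end{equation}
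The first claim follows from this, \eqref{eq:Ih} and the inverse inequality. We
prove the converse in three steps.

\emph{Step 1: a continuous approximation.} Define a continuous piecewise affine
field $u$ on $\Th$ as follows. At vertices $y\in W\cup\Gamma_D$ set $u(y)=0$. At
the other vertices set $u(y)=w|_{T_y}(y)$, where $T_y$ is an element around $y$
with the largest $\bar\mu$.

Let $y\notin W$ be a vertex of $T$. The elements around $y$ lie in one
subdomain, or in two subdomains on the two sides of a facet. Hence $T$ is joined
to $T_y$, or to a Dirichlet face if $y\in\Gamma_D$, by a chain of face-adjacent
elements around $y$ on which $\bar\mu\ge\bar\mu|_T$. The jumps of $w$ vanish at
the barycenters of the faces. So the difference between $w|_T(y)$ and $u(y)$ is
at most a multiple of $h_T$ times the sum of $|\nabla w|$ over the chain. If
$y\in W$, then $\delta_T\le h_T$, and the difference is
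$\lesssim|T|^{-1/2}\|w\|_T$. These estimates give
\begin{equation}\label{eq:wu}
\|h^{-1}(w-u)\|_\mu\lesssim\tn{w},\qquad\text{and hence}\qquad
\tn{u}\lesssim\tn{w}.
\end{equation}

We claim that $\|\delta^{-1}u\|_T\lesssim\delta_T^{-1}\|u\|_T$. This is clear if
$\delta_T\ge2h_T$. Otherwise, note that the hat function of a vertex of $T$
outside $W$ vanishes on $W$, and so is $\lesssim\delta/h_T$. Thus
$|u|\lesssim h_T^{-1}\delta\max_T|u|$ on $T$, and the claim follows. We conclude
that
\begin{equation}\label{eq:hardy}
\|\nabla u\|_\mu+\|\delta^{-1}u\|_\mu\lesssim\tn{w}.
\end{equation}

\emph{Step 2: decomposition into levels.} We use operators of Scott--Zhang type
\cite{SZ}. For each vertex $x\notin W$ of $\cK_j$, choose a simplex containing
$x$: a face of $\cK_j$ in $\Sigma$ if $x\in\Sigma$, and an element of $\cK_j$
otherwise. Let $(\Pi_ju)(x)$ be the value at $x$ of the $L^2$ projection of $u$
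onto affine functions on that simplex. At vertices in $W$ set $(\Pi_ju)(x)=0$.
This defines a continuous piecewise affine field $\Pi_ju$ that vanishes on
$\Gamma_D$. Since $u$ is continuous and vanishes on $W$, we have $\Pi_ju\to u$
uniformly. Thus $u=\sum_ju_j$, where $u_j=\Pi_ju-\Pi_{j-1}u$ and $\Pi_{-1}=0$.

Fix a subdomain $\Omega_i$. The restriction of $\Pi_ju$ to $\Omega_i$ depends
only on $u|_{\Omega_i}$. Let $\tilde\Pi_j$ be the operator on $\Omega_i$ that is
defined in the same way, except that at a vertex in $W$ it uses the projection
on an element of $\cK_j$ in $\overline\Omega_i$. It is an $H^1$-continuous
projection onto $S_j(\Omega_i)$, acting componentwise, and
\begin{equation}\label{eq:Wpart}
\sum_j4^j\|(\tilde\Pi_j-\Pi_j)u\|_{\Omega_i}^2
\lesssim\sum_j4^j\|u\|_{\Omega_i\cap\{\delta\le C2^{-j}\}}^2
\lesssim\|\delta^{-1}u\|_{\Omega_i}^2 .
\end{equation}
For $z\in S_k(\Omega_i)$ with $k\ge j$,
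\[
\|\tilde\Pi_jz\|_{\Omega_i}^2\lesssim\|z\|_{\Omega_i}^2
+2^{-j}\|z\|_{\partial\Omega_i}^2\lesssim2^{k-j}\|z\|_{\Omega_i}^2 ,
\]
while $(\tilde\Pi_j-\tilde\Pi_{j-1})z=0$ for $k<j$. Take a nearly optimal
decomposition $u=\sum_kz_k$ in \eqref{eq:bpx}. Then
\[
2^j\|(\tilde\Pi_j-\tilde\Pi_{j-1})u\|_{\Omega_i}
\lesssim\sum_{k\ge j}2^{-(k-j)/2}\,2^k\|z_k\|_{\Omega_i}.
\]
By Young's inequality for sequences, the sum of the squares of the left sides is
$\lesssim\|u\|_{H^1(\Omega_i)}^2$. We add \eqref{eq:Wpart}, multiply by $\mu_i$
and sum over $i$. Since $\delta$ is bounded, \eqref{eq:hardy} gives
$\sum_j4^j\|u_j\|_\mu^2\lesssim\tn{w}^2$. Writing
$u_j=\sum_{x\notin\Gamma_D}c_{j,x}\phi_{j,x}$, we obtain from \eqref{eq:scal}
\begin{equation}\label{eq:coef}
\sum_{j,x}t_{j,x}|c_{j,x}|^2\lesssim\tn{w}^2 .
\end{equation}

\emph{Step 3: truncation.} Write $u=u'+u''$, where $u'$ collects the terms with
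$(j,x)\in\cN$. Let $u_j''$ be the part of $u''$ on level $j$. If $(j,x)$ occurs
in $u''$, no simplex around $x$ is marked. Hence $u_j''$ vanishes on $T$ unless
$2^{-j}\le h_T$, and the Cauchy--Schwarz inequality gives
\[
\|u''\|_T^2\le\tfrac43h_T^2\sum_j4^j\|u_j''\|_T^2 .
\]
By \eqref{eq:scal} and \eqref{eq:coef}, $\|h^{-1}u''\|_\mu\lesssim\tn{w}$.
Define the $c_E$ by
\[
\sum_Ec_E\varphi_E=w-I_hu'=(w-u)+u''+(u'-I_hu').
\]
The last term satisfies
$\|h^{-1}(u'-I_hu')\|_\mu\lesssim\|\nabla u'\|_\mu\lesssim\tn{w}$, by
\eqref{eq:Ih}, \eqref{eq:up} and \eqref{eq:coef}. With \eqref{eq:wu} and
\eqref{eq:scal} we get $\sum_Et_E|c_E|^2\lesssim\tn{w}^2$.
\end{proof}

\subsection{A right inverse of the divergence}\label{sec:R}
Let $Q$ be the space of piecewise constant functions on $\Th$ with mean zero on
every subdomain.

We shall use the following observation three times. Take a finite family of
simplices that is connected through faces, and fix a spanning tree of its
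adjacency graph. Given numbers $g_K$ with sum zero, there are unique fluxes
$f_G$ through the faces $G$ of the spanning tree such that the net outflow from
each $K$ is $g_K$. They are linear in the data, and $|f_G|\le\sum_K|g_K|$.

For two simplices $K^\pm$ with a common face $G$, Lemma~\ref{lem:face} provides
a continuous piecewise affine field $y_G$. It is supported in $K^+\cup K^-$, and
its divergence is $\pm|K^\pm|^{-1}$ on $K^\pm$. Thus $\sum_Gf_Gy_G$ has
divergence $g_K/|K|$ on each $K$.

\begin{proposition}\label{prop:R}
There is a linear map $R:Q\to\VCR$, independent of the coefficients, such that
\[
\dv Rq=q,\qquad \|\nabla Rq\|_{\Omega_i}\lesssim\|q\|_{\Omega_i}
\quad\text{for all }i .
\]
\end{proposition}
\begin{proof}
We work on one subdomain. Let $q_0$ and $\bar q$ be the piecewise means of $q$
on $\cK_0$ and on the leaves. For a split simplex $K$, let $q_K$ be zero outside
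$K$, and equal on each child to the mean of $q$ over that child minus its mean
over $K$. Then
\[
q=q_0+\sum_{K\text{ split}}q_K+(q-\bar q),
\]
and the terms are orthogonal in $L^2(\Omega_i)$.

\emph{Step 1: the coarse part and the levels.} The observation above, applied to
the simplices of $\cK_0$ in $\overline\Omega_i$, gives
$w_0\in[H_0^1(\Omega_i)]^d$ with $\dv w_0=q_0$ and
$\|\nabla w_0\|_{\Omega_i}\lesssim\|q_0\|_{\Omega_i}$. Applied to the children
of $\hat K$, with a spanning tree and fields $y_G$ fixed once and for all, it
gives $\hat w\in[H^1_0(\hat K)]^d$ with $\dv\hat w=q_K\circ\Phi_K$. Define $w_K$
by $w_K\circ\Phi_K=(D\Phi_K)\hat w$ and extend it by zero. Then
\[
w_K\in[H_0^1(K)]^d,\qquad \dv w_K=q_K,\qquad
\|\nabla w_K\|_{L^\infty(K)}\lesssim|K|^{-1/2}\|q_K\|_K .
\]

The gradient of $w_K$ is constant between a bounded number of hyperplanes. Let
$K\in\cK_j$ and $k\ge1$. The descendants of $K$ in $\cK_{j+k}$ that are cut by
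these hyperplanes have total volume $\lesssim2^{-k}|K|$. On any other descendant
$K'$, the gradient $\nabla w_K$ is constant and $\nabla w_{K'}$ has mean zero.
Let $w^{(j)}$ be the sum of the $w_K$ on level $j$. It follows that
\[
\Bigl|\int_K\nabla w_K:\nabla w^{(j+k)}\Bigr|
\lesssim2^{-k/2}\|q_K\|_K\|\nabla w^{(j+k)}\|_K .
\]
Put $\gamma_j^2=\sum_K\|q_K\|_K^2$, summed over the split simplices of level $j$
in $\overline\Omega_i$. Then $\|\nabla w^{(j)}\|_{\Omega_i}\lesssim\gamma_j$ and
\[
\Bigl\|\nabla\sum_jw^{(j)}\Bigr\|_{\Omega_i}^2
\lesssim\sum_{j,k\ge0}2^{-k/2}\gamma_j\gamma_{j+k}
\lesssim\sum_j\gamma_j^2\le\|q\|_{\Omega_i}^2 .
\]
So $w=w_0+\sum_jw^{(j)}$ lies in $[H_0^1(\Omega_i)]^d$ and satisfies
$\dv w=\bar q$ and $\|\nabla w\|_{\Omega_i}\lesssim\|q\|_{\Omega_i}$.

\emph{Step 2: the remainder.} Let $K$ be a leaf. The elements $T$ with
$|T\cap K|>0$ lie in $\overline\Omega_i$, and they are connected through faces
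because $K$ is convex. Take the fluxes $f_E$ for the data
$g_T=\int_{T\cap K}(q-\bar q)$, which sum to zero. The field
$v_K=\sum_Ef_E|E|^{-1}\varphi_En_E$ satisfies $\int_T\dv v_K=g_T$. By
Lemma~\ref{lem:tree},
\[
\|\nabla v_K\|_{\Omega_i}^2\lesssim|K|^{-1}\Bigl(\int_K|q-\bar q|\Bigr)^2
\le\|q-\bar q\|_K^2 ,
\]
and the supports of the $v_K$ have bounded overlap. We set
$Rq=I_hw+\sum_Kv_K$. By \eqref{eq:Ih},
$\int_T\dv Rq=\int_T\bar q+\int_T(q-\bar q)=\int_Tq$, and the stated bound
holds.
\end{proof}

\section{Preconditioning}\label{sec:prec}

If $\Gamma_D=\emptyset$, then throughout this section $\VDG$, $\VCR$ and $V_W$
are taken modulo $\RM$, and residuals are functionals that vanish on $\RM$. In
this way $\cA$ and $a$ are positive definite for all boundary conditions.
Preconditioners map the dual of a space to the space, and the superscript $t$
denotes the transpose.

\medskip\noindent{\bf Solution in $\cZ$.} In view of \eqref{eq:Z}, we use the
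diagonal operator
\[
M_{\cZ}r=\sum_{E\in\cE^*}\sum_{l=1}^d
\frac{\langle r,\psi_Ee_l\rangle}{\beta_{0,E}h_E^{d-2}}\,\psi_Ee_l .
\]

\medskip\noindent{\bf Solution in $\VCR$: the shear energy.} Let $M_Wr\in V_W$
be defined by $a(M_Wr,v)=\langle r,v\rangle$ for all $v\in V_W$. We set
\[
M_ar=M_Wr+\sum_{l=1}^d\Bigl(\sum_{E\in\cE^o\cup\cE^N}
\frac{\langle r,\varphi_Ee_l\rangle}{t_E}\varphi_Ee_l
+\sum_{(j,x)\in\cN}\frac{\langle r,I_h(\phi_{j,x}e_l)\rangle}{t_{j,x}}
I_h(\phi_{j,x}e_l)\Bigr).
\]

\medskip\noindent{\bf Solution in $\VCR$: changes of volume.} Define
\[
b_i(v)=\int_{\Omega_i}\dv v,\qquad
k_i=\Bigl(\int_{\Omega_i}\beta^{-1}\Bigr)^{-1},\qquad
Dv=\dv v-k_ib_i(v)\beta^{-1}\ \text{ on }\Omega_i .
\]
Then $Dv\in Q$. The function $k_ib_i(v)\beta^{-1}$ is the distribution of the
total volume change $b_i(v)$ over $\Omega_i$ that has the least energy. Let
$Bv=(b_i(v))_i$, let $\mathbb{K}$ be the diagonal matrix with entries $k_i$, and
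put
\[
M_0=M_a-M_aB^t(\mathbb{K}^{-1}+BM_aB^t)^{-1}BM_a,\qquad P=I-RD .
\]
Finally, let $M_Q$ be the inverse of the form $\int_\Omega\beta qq'$ on $Q$. If
a functional is represented by a piecewise constant function $g$, then
$M_Qg=\beta^{-1}(g-k_i\int_{\Omega_i}\beta^{-1}g)$ on $\Omega_i$.

\begin{algorithm}\label{alg}
Given a residual $r\in(\VDG)'$, compute $Mr\in\VDG$ as follows.
\begin{enumerate}
\item Compute $z=M_{\cZ}r$.
\item Restrict $r$ to $\VCR$ and compute $v=M_{CR}r$, where
\[
M_{CR}=PM_0P^t+RM_QR^t .
\]
\item Return $Mr=z+v$.
\end{enumerate}
\end{algorithm}

\subsection{Convergence analysis}
We first estimate the angle between $\VCR$ and $\cZ$.

\begin{lemma}[Strengthened Cauchy--Schwarz inequality]\label{lem:cbs}
Let $\lambda_T\ge0$ and $\mu_T>0$ be arbitrary, not necessarily satisfying
\eqref{eq:mu}, and let $\theta=\max_T2\mu_T/\beta_T\le1$. For all $z\in\cZ$ and
$v\in\VCR$,
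\[
\cA(z,v)^2\le\gamma^2\cA(z,z)\cA(v,v),\qquad
\gamma^2=\frac{\rho}{1+\rho},\qquad \rho=C\,\frac{\alpha_1}{\alpha_0}\,\theta,
\]
where $C$ depends only on the shape regularity of $\Th$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:Z}, $\cA(z,v)=s_1(z,v)$. The jumps of $v$ have mean zero, so
we may subtract the means from the jumps of $z$. This gives
$\cA(z,v)^2\le s^\perp(z)s_1(v,v)\le s^\perp(z)\cA(v,v)$. By \eqref{eq:perp},
\eqref{eq:Z} and Lemma~\ref{lem:stab}, we have $s^\perp(z)\le\rho\cA_0(z,z)$.
Therefore $\cA(z,z)\ge\cA_0(z,z)+s^\perp(z)\ge(1+\rho^{-1})s^\perp(z)$.
\end{proof}

As in \cite{AGKZ}, it follows that
\begin{equation}\label{eq:block}
(1-\gamma)\bigl(\cA(z,z)+\cA(v,v)\bigr)\le\cA(z+v,z+v)
\le(1+\gamma)\bigl(\cA(z,z)+\cA(v,v)\bigr).
\end{equation}

\begin{remark}
For a homogeneous body in plane strain with Poisson ratio $\nu$, we have
$\theta=1-2\nu$. With exact block solves the condition number is then
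$1+O(\sqrt{1-2\nu})$. This explains the decay seen in
\cite[Table~5.1]{AGKZ}, where the values of $\gamma^2/(1-2\nu)$ on the finest
mesh lie between $0.12$ and $0.14$.
\end{remark}

We shall use the following standard identity from the theory of auxiliary spaces
\cite{Xu}. Let $X$ and $V$ be finite-dimensional, let $H:X\to X'$ be symmetric
positive definite, and let $\Pi:X\to V$ be onto. Then $\Pi H^{-1}\Pi^t$ is
symmetric positive definite, and
\begin{equation}\label{eq:fict}
\langle(\Pi H^{-1}\Pi^t)^{-1}v,v\rangle=\min\{\langle Hx,x\rangle:\Pi x=v\}.
\end{equation}

\begin{lemma}\label{lem:CR}
The operators $M_a$ and $M_{CR}$ are symmetric positive definite, and for all
$v\in\VCR$
\[
\langle M_a^{-1}v,v\rangle\simeq a(v,v),\qquad
\langle M_{CR}^{-1}v,v\rangle\simeq\cA(v,v).
\]
\end{lemma}
\begin{proof}
By \eqref{eq:fict},
\[
\langle M_a^{-1}v,v\rangle=\min\{a(v_W,v_W)+|c|_t^2:\ v=v_W+w(c),\ v_W\in V_W\}.
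\]
For any such decomposition, \eqref{eq:aCR} and Proposition~\ref{prop:ml} give
$a(v,v)\lesssim a(v_W,v_W)+|c|_t^2$. Conversely, take $v_W$ from
Proposition~\ref{prop:W} and apply Proposition~\ref{prop:ml} to $w=v-v_W$. Then
$|c|_t^2\lesssim\tn{w}^2\lesssim a(v,v)$, and
$a(v_W,v_W)\lesssim a(v,v)+\|\nabla w\|_\mu^2\lesssim a(v,v)$. This proves the
first equivalence.

Put $\|v\|_*^2=a(v,v)+\sum_ik_ib_i(v)^2$. The Woodbury formula shows that
$M_0^{-1}=M_a^{-1}+B^t\mathbb{K}B$, so that
$\langle M_0^{-1}v,v\rangle\simeq\|v\|_*^2$. On each subdomain, $Dv$ has mean
zero and is therefore orthogonal to $\beta^{-1}$ with respect to the weight
$\beta$. Hence
$\int_\Omega\beta|\dv v|^2=\sum_ik_ib_i(v)^2+\int_\Omega\beta|Dv|^2$, and by
\eqref{eq:aCR}
\begin{equation}\label{eq:Astar}
\cA(v,v)\simeq\|v\|_*^2+\int_\Omega\beta|Dv|^2 .
\end{equation}

For $q\in Q$, Proposition~\ref{prop:R} gives $b_i(Rq)=0$ and $DRq=q$. In
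particular $DP=0$. With \eqref{eq:aCR} it also gives
\begin{equation}\label{eq:Rstar}
\|Rq\|_*^2\lesssim\|q\|_\mu^2\le\int_\Omega\beta q^2 .
\end{equation}
Since $\bar\mu\le\beta$,
\[
\|Dv\|_\mu^2\le2\|\dv v\|_\mu^2
+2\sum_ik_i^2b_i(v)^2\int_{\Omega_i}\beta^{-1}\lesssim\|v\|_*^2 .
\]
Together with the first inequality in \eqref{eq:Rstar}, this shows that
$\|Pv\|_*\lesssim\|v\|_*$.

The map $(u,q)\mapsto Pu+Rq$ is onto, because $v=Pv+RDv$. By \eqref{eq:fict},
\[
\langle M_{CR}^{-1}v,v\rangle\simeq
\min\Bigl\{\|u\|_*^2+\int_\Omega\beta q^2:\ v=Pu+Rq\Bigr\}.
\]
The choice $u=v$, $q=Dv$ bounds the minimum by the right side of
\eqref{eq:Astar}. Conversely, any admissible pair has $q=Dv$ and
$\|v\|_*^2\lesssim\|u\|_*^2+\int_\Omega\beta q^2$. This proves the second
equivalence.
\end{proof}

We can now state the main result. The bounds on the cost are proved in
\S\ref{sec:cost}.

\begin{theorem}\label{thm:main}
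Let $d\in\{2,3\}$, let the geometry be as in \S\ref{sec:ip}, and let $\Th$ be a
conforming shape-regular simplicial mesh that resolves it. Let
$\alpha_0\ge4C_*$ and $\alpha_1>0$. Assume that $\mu$ satisfies \eqref{eq:mu}
with arbitrary $\mu_i>0$, and let $\lambda_T\ge0$ be arbitrary. Then the
operator $M$ of Algorithm~\ref{alg} has the following properties.
\begin{enumerate}
\item[(i)] It is symmetric positive definite, and
\[
c_1\langle M^{-1}u,u\rangle\le\cA(u,u)\le c_2\langle M^{-1}u,u\rangle
\qquad\text{for all }u\in\VDG,
\]
where $\VDG$ is taken modulo $\RM$ if $\Gamma_D=\emptyset$. The constants
$c_1,c_2>0$ depend only on the geometry, the shape regularity of $\Th$, $\chi$,
$\alpha_0$ and $\alpha_1$.
\item[(ii)] After a preprocessing that depends only on the geometry and the mesh
and takes $O(N\log^2(2+1/h_{\min}))$ operations, $M$ is formed for any given
coefficients in $O(N)$ operations and $O(N)$ storage. Each application takes
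$O(N)$ operations. Operations are counted in exact real arithmetic.
\end{enumerate}
\end{theorem}
\begin{proof}[Proof of {\rm(i)}]
Write $u=z+v$ with $z=\sum_Ez_E\psi_E\in\cZ$ and $v\in\VCR$. Since the sum is
direct, \eqref{eq:fict} gives
\[
\langle M^{-1}u,u\rangle=\sum_{E\in\cE^*}\beta_{0,E}h_E^{d-2}|z_E|^2
+\langle M_{CR}^{-1}v,v\rangle .
\]
By Lemmas~\ref{lem:Z} and~\ref{lem:CR}, this is equivalent to
$\cA(z,z)+\cA(v,v)$. Now apply \eqref{eq:block}, where $\gamma$ is bounded away
from one because $\theta\le1$.
\end{proof}

\begin{remark}
After the preprocessing, the conjugate gradient method preconditioned by $M$
reduces the error in the norm of $\cA$ by a factor $\epsilon\in(0,\frac12)$ in
$O(N\log(1/\epsilon))$ operations. Lemma~\ref{lem:CR} gives the same conclusion
for the stabilized Crouzeix--Raviart problem alone.
\end{remark}

\subsection{Computational cost}\label{sec:cost}
\begin{proof}[Proof of Theorem~\ref{thm:main}{\rm(ii)}]
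Each operator below is evaluated by a fixed sequence of linear operations. Its
transpose is evaluated by reversing the sequence, at the same cost up to a
constant factor.

\emph{The operator $R$.} The means of $q$ on the leaves are computed from the
stored volumes $|T\cap K|$, and the means on the split simplices by ascending
the tree. Each set of local fluxes costs $O(1)$. By Lemma~\ref{lem:tree}, all
this takes $O(N)$ operations. The field $w_0$ is a combination of a fixed number
of fields $y_G$, whose interpolants $I_hy_G$ are stored.

It remains to compute $I_h\sum_Kw_K$. By Lemma~\ref{lem:face}, the fields $y_G$
used on $\hat K$ can be chosen affine on simplices with rational vertices. So
there is a finite set $\mathcal{S}\subset\Z^d\setminus\{0\}$, invariant under
permutations of the coordinates, such that these fields are affine on the
\emph{cells} into which $\hat K$ is cut by the hyperplanes
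\[
\{x:n\cdot x=k\},\qquad n\in\mathcal{S},\ k\in\Z .
\]
The preimage of such a hyperplane under $g(x)=(\xi+\pi x)/2$ is
$\{x:(\pi^Tn)\cdot x=2k-n\cdot\xi\}$, which belongs to the same family. Define
the cells of $K$ as the images under $\Phi_K$ of the cells of $\hat K$. Then
every cell of a child lies in one cell of its parent.

Consequently, on any simplex of the tree, the sum of the $w_K$ over its
ancestors is affine on each of a bounded number of cells. Descending the tree,
we update this sum in $O(1)$ operations per simplex and obtain it on all leaves.
Each face of $\Th$ is divided into a bounded number of convex pieces, each
contained in one cell of one leaf. The face means are computed from the stored
measures and barycenters of these pieces.

\emph{The multilevel part of $M_a$.} There are $O(N)$ pairs in $\cN$. The sum
$\sum_{\cN}c_{j,x}\phi_{j,x}$ is affine on every leaf. It is computed by
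descending the tree, and $I_h$ is applied as before.

\emph{The operator $M_W$.} We use the generators $\zeta_p(r)$, where $r$ runs
through a basis of $\RM$. Each element is related to a bounded number of indices
$p$. Thus $\#\cP=O(N)$, and both the assembly of the Galerkin matrix and the
transfers to and from $\VCR$ take $O(N)$ operations. Two indices $p,p'$ are
coupled only if $T\sim p$ and $T'\sim p'$ for elements that coincide or share a
face. By \eqref{eq:Tp}, this implies
\begin{equation}\label{eq:graph}
\ell_p\simeq\ell_{p'},\qquad|x_p-x_{p'}|\lesssim\ell_p .
\end{equation}

We now use the following result of Lipton, Rose and Tarjan \cite{LRT}. Let a
class of graphs be closed under taking subgraphs. Suppose that there are
$\alpha<1$, $s<1/3$ and $C$ such that every member with $n$ vertices can be
divided, by removing at most $Cn^s$ vertices, into two parts that have at most
$\alpha n$ vertices each and no edge between them. Then generalized nested
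dissection gives an elimination order for which the Cholesky factor has $O(n)$
nonzero entries and is computed in $O(n)$ operations. The hypothesis is verified
in Lemma~\ref{lem:sep}. Having a bounded number of unknowns for each vertex only
changes the constants.

The Galerkin matrix may be singular, since the generators may be dependent or
may represent rigid motions. It is positive semidefinite, so a zero pivot comes
with a zero row and column and can be skipped. The systems to be solved are
consistent, and all their solutions represent the same element $M_Wr$ of $V_W$.

\emph{The remaining operators.} The operators $M_{\cZ}$, $M_Q$, $B$ and $D$ cost
$O(N)$. The matrix $\mathbb{K}^{-1}+BM_aB^t$ has fixed size, and forming it
takes one application of $M_a$ for each subdomain.

\emph{Preprocessing.} Let $L=\log(2+1/h_{\min})$, so that $\log N\lesssim L$.
The tree has $O(L)$ levels. We build it from the top, keeping for each simplex
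the list of the elements that meet it. By Lemma~\ref{lem:tree}, each element is
in a bounded number of lists on each level, so this costs $O(NL)$. Common
vertices and repeated indices $p$ are identified by sorting. The intersections
with the leaves and their cells cost $O(N)$. By Lemma~\ref{lem:sep}, each of the
$O(\log N)$ levels of the nested dissection costs $O(NL)$.
\end{proof}

\appendix
\section{Auxiliary results}

\subsection{Face fields with piecewise constant divergence}
Fields of the following kind are used in \cite{CH}. We give an explicit
construction, because we need control of the subdivision.

\begin{lemma}\label{lem:face}
Let $K^\pm$ be simplices whose intersection is a common face $G$. There is a
continuous piecewise affine field $y_G$ on $\R^d$, supported in $K^+\cup K^-$,
with $\dv y_G=\pm|K^\pm|^{-1}$ on $K^\pm$. If $K^\pm$ have rational vertices,
then $y_G$ can be chosen piecewise affine on simplices with rational vertices.
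\end{lemma}
\begin{proof}
Let $c$ be the barycenter of $G$. Choose a short rational vector $e$ such that
$b^\pm=c\mp e$ is interior to $K^\pm$. Fix one side and drop the sign. Let $a$
be the vertex of $K$ opposite to $G$, let $\xi_a$ be its barycentric coordinate,
and put $s=\xi_a(b)\in(0,1)$.

Divide $K$ into the $d+1$ cones with apex $b$ over its faces. Let $\phi_b$ be
the hat function of $b$ for this subdivision, and let $K_G$ be the cone over
$G$. Divide $K_G$ into $d$ simplices by inserting $c$, and let $\phi_c$ be the
hat function of $c$, extended by zero to $K$. Put
\[
y=(c-b)\phi_c+s(b-a)\phi_b .
\]
On $K_G$ we have $(c-b)\cdot\nabla\phi_c=1$ and $\phi_b=\xi_a/s$, so that
$\dv y=1+(s-1)=s$. The other cones have both $a$ and $b$ as vertices. There
$(b-a)\cdot\nabla\phi_b=1$ and $\phi_c=0$, so that again $\dv y=s$.

The fields $y^+$ and $-y^-$ have the same trace $e\phi_c$ on $G$ and vanish on
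the other faces. They form a continuous field whose divergence is $s^+$ on $K^+$
and $-s^-$ on $K^-$. The divergence has integral zero, so
$s^+|K^+|=s^-|K^-|$. We divide by this number.
\end{proof}

\subsection{Separators for the wirebasket problem}
The averaging argument below is adapted from \cite{HP}. Logarithmic separators
for related graphs in the hyperbolic plane are obtained in \cite{KB}.

\begin{lemma}\label{lem:sep}
Consider a graph on $n\ge2$ indices from $\cP$ whose edges satisfy
\eqref{eq:graph}, and let $\epsilon_1=6^{-d}/2$. By removing $O(\log n)$
vertices, it can be divided into two parts that have at most $(1-\epsilon_1)n$
vertices each and no edge between them. Such a separator is found in
$O(n\log(2+1/h_{\min}))$ operations.
\end{lemma}
\begin{proof}
Recall that $x_p\in\ell_p\Z^d$ and $\ell_p\simeq\delta(x_p)$. Hence a bounded
number of indices share a center, and the graph has bounded degree. If $n$ is
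below a fixed bound, we remove all vertices. Otherwise, call a half-open dyadic
cube \emph{heavy} if it contains the centers of at least $\epsilon_1n$ vertices.
Some large cube is heavy and no sufficiently small cube is. Take a heavy cube
with the smallest side $\varrho$.

For $1\le t\le2$, let $Y_t$ be the concentric closed cube with side $t\varrho$.
It contains at least $\epsilon_1n$ centers. It is covered by $6^d$ dyadic cubes
of side $\varrho/2$, none of which is heavy, so it contains at most $n/2$
centers. Let $C_t$ be the set of vertices with center in $Y_t$ that have a
neighbor with center outside $Y_t$. Removing $C_t$ separates the inside from the
outside, and both parts have the required size.

By \eqref{eq:graph}, a vertex $p$ with $x_p\in Y_2$ belongs to $C_t$ only for a
set of $t$ of measure $\lesssim\min(1,\ell_p/\varrho)$. We count these vertices
according to their size. If two of them have $\ell_p,\ell_{p'}\ge\varrho$, then
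$\ell_p\simeq\delta(x_p)\lesssim\delta(x_{p'})+\varrho\lesssim\ell_{p'}$. So
there is a bounded number of vertices with $\ell_p\ge\varrho$. The vertices with
$\ell_p=2^{-k}\varrho$, $k\ge1$, are lattice points of spacing $\ell_p$ at
distance $\lesssim\ell_p$ from $W$. Since $W$ is a fixed finite union of
segments or points, their number is $\lesssim\min(n,2^k)$. Therefore
\[
\int_1^2\#C_t\,dt\lesssim1+\sum_{k\ge1}2^{-k}\min(n,2^k)\lesssim\log n ,
\]
and some $t$ gives a separator of the required size.

Since $h_{\min}\lesssim\ell_p\lesssim1$, only $O(\log(2+1/h_{\min}))$ dyadic
scales need to be examined. Each has at most $1/\epsilon_1$ heavy cubes, and
these are found among the children of the previous ones in $O(n)$ operations.
For each vertex, the values of $t$ with $p\in C_t$ form an interval. The best
$t$ is found by sorting the endpoints of these intervals.
\end{proof}

\end{document}
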